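# A SHARP DINI CONDITION FOR INTEGRABLE MULTIPLIERS IN ISOPERIMETRIC PROBLEMS WITH JOINTLY CONVEX PHASE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the maximization of a convex integral functional on $L_\infty([0,T],\mathbb R^n)$ under constraints $\int_0^T h_i\,dt\ge0$ and $g_j\ge0$ with nonsmooth convex data. We assume that the functions $g_j$ are convex in time and state jointly and that the integral constraints can be satisfied strictly. With no constraint qualification for the phase constraints, every global maximizer has multipliers that can blow up only at finitely many instants. They are integrable if the state is scalar, or if the integrands of the objective and of the integral constraints are Dini continuous in time. The space $L_1$ cannot be replaced by any $L_p$ with $p>1$. The Dini condition is also sharp: for every concave modulus that violates it, we construct a planar problem whose objective has that modulus and whose maximizers have no integrable multipliers.

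**Keywords:** Continuous-time programming, isoperimetric problems, reverse convex constraints, necessary optimality conditions, Dini continuity.

**MSC:** 90C30, 90C46, 90C26.

## 1. INTRODUCTION

We study the isoperimetric problem

$$\begin{aligned}
&\text{maximize}\quad J(x(\cdot))=\int_0^T f(t,x(t))\,dt\\
&\text{subject to}\quad H_i(x(\cdot))=\int_0^T h_i(t,x(t))\,dt\ge0,\quad i=1,\dots,m,\\
&\qquad\qquad\quad g_j(t,x(t))\ge0,\quad j=1,\dots,k,\quad\text{a.e. in }[0,T],\\
&\qquad\qquad\quad x(\cdot)\in L_\infty([0,T],\mathbb R^n),
\end{aligned}\tag{P}$$

in which $f,h_i,g_j:[0,T]\times\mathbb R^n\to\mathbb R$ are convex in $x$ and need not be differentiable.

Vicanović [1] treated (P) by the theorem of the alternative from [2]. Her Theorem 6 asserts, under a regularity condition and a Slater condition, that a global maximizer *minimizes* the Lagrangian at almost every instant, with essentially bounded phase multipliers. Boundedness can fail under those hypotheses. If we maximize $-\int_0^1x(t)\,dt$ subject to $x(t)\ge0$ and $x(t)^2\ge t$, the second constraint has the unique multiplier $1/(2\sqrt t)$ (Example 7). This multiplier is still integrable. With $x(t)^2\ge t^2$ it becomes $1/(2t)$, which is not.

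Of the two functions $x^2-t$ and $x^2-t^2$, only the first is convex in $(t,x)$. This suggests our question: *if the convexity of the phase constraints in (P) extends to the time variable, are the multipliers automatically integrable?* The class includes constraints $\varphi(x)\ge b(t)$ with $\varphi$ convex and $b$ concave, and convex obstacles moving with constant velocities. Integrability is what makes the integrated Lagrangian finite on all of $L_\infty$.

For smooth continuous-time problems, bounded multipliers have been obtained under a Mangasarian–Fromovitz condition [3] and, more recently, under AKKT-regularity [4]. Without a qualification, asymptotic conditions are available [5]. No theorem that produces bounded multipliers can cover our class, as the example shows. In finite dimensions, Arrow, Hurwicz and Uzawa [6] showed that convex constraints of the form $g_j\ge0$ need no qualification; see also [7]. This says nothing about the size of the multipliers as $t$ varies.

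Assuming joint convexity of the $g_j$ and strict feasibility of the integral constraints, we show that the answer is positive for $n=1$. It is positive for every $n$ if $f$ and the $h_i$ are Dini continuous or of bounded variation in $t$ (Theorem 6). For $n=2$ it is negative for every concave modulus of continuity that is not Dini (Theorem 11).

The closest antecedent of the negative result is the convex function without the Kurdyka–Łojasiewicz property found by Bolte, Daniilidis, Ley and Mazet [8]. It is built from nested convex sets whose successive Hausdorff distances have an infinite sum. We borrow the idea of placing successive displacements at different locations. However, a boundary point of one bounded convex set never maximizes a nonzero linear function over its complement. Our displacements have to occur at global maximizers, under a fixed number of constraints and a prescribed modulus, and this requires a different construction.

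Section 2 contains definitions and two auxiliary lemmas. In Section 3 we prove the multiplier rule and give an example. Section 4 shows that the Dini condition is sharp.

## 2. PRELIMINARIES

Inequalities between vectors are componentwise, and $\|\cdot\|$ is the Euclidean norm. We call $\Phi:[0,T]\times\mathbb R^n\to\mathbb R$ a *convex integrand* if it is Lebesgue measurable in $t$, convex in $x$, and bounded on bounded sets. Throughout, $f,h_i,g_j$ are convex integrands. Up to a null set of instants, these are the assumptions of [1]. Put

$$G(t)=\{x\in\mathbb R^n: g_j(t,x)\ge0,\ j=1,\dots,k\},$$

and let $X$ be the set of all $x(\cdot)\in L_\infty$ with $x(t)\in G(t)$ a.e. We use two hypotheses.

**(G)** Each $g_j$ is convex on $[0,T]\times\mathbb R^n$.

**(H)** Some $x(\cdot)\in X$ satisfies $H_i(x(\cdot))>0$ for all $i$.

**Definition 1.** *A vector $\hat u\in\mathbb R^m$ and a measurable function $\hat v:[0,T]\to\mathbb R^k$ are multipliers for a feasible $\hat x(\cdot)$ if*

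1. *$\hat u\ge0$ and $\hat v(t)\ge0$ a.e.;*
2. *$\hat u_iH_i(\hat x(\cdot))=0$ for all $i$, and $\hat v_j(t)g_j(t,\hat x(t))=0$ a.e. for all $j$;*
3. *for a.e. $t$, the point $\hat x(t)$ minimizes over $\mathbb R^n$ the function*
$$f(t,\cdot)+\sum_{i=1}^m\hat u_ih_i(t,\cdot)+\sum_{j=1}^k\hat v_j(t)g_j(t,\cdot).$$

These are the conditions of [1, Theorem 6], with complementary slackness for $\hat u$ added and boundedness of $\hat v$ omitted.

**Definition 2.** *A modulus is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$. It is a Dini modulus if $\int_0^1\omega(t)\,dt/t<\infty$.*

*An integrand $\Phi$ is $\omega$-continuous if for every $R$ there is $C_R$ such that $|\Phi(t,x)-\Phi(s,x)|\le C_R\,\omega(|t-s|)$ whenever $\|x\|\le R$.*

*An integrand $\Phi$ satisfies condition* **(D)** *if for every $R$ there are a Dini modulus $\omega$ and a nondecreasing function $V:[0,T]\to\mathbb R$ such that*

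$$|\Phi(t,x)-\Phi(s,x)|\le\omega(t-s)+V(t)-V(s),\qquad s<t,\quad\|x\|\le R.$$

Condition (D) covers Dini continuous integrands, piecewise Hölder integrands, and integrands of bounded variation in the uniform norm on balls. It is preserved by linear combinations.

We use two standard facts. By Lyapunov's theorem, the set $\{\int_Ew\,dt: E\subset[0,T]\text{ measurable}\}$ is convex for every integrable vector function $w$. Next, let $M(t)$ be defined by countably many nonstrict inequalities between Carathéodory functions. Then the infimum of a Carathéodory function over $M(t)$ is measurable in $t$, and where it is attained a minimizer can be chosen measurably [9, Chapter 14].

The first lemma is the classical Lagrange principle for Lyapunov-type problems; compare [10, 11].

**Lemma 3.** *Let (H) hold and let $\hat x(\cdot)$ be a global maximizer of (P). Then there is $\hat u\ge0$, with $\hat u_iH_i(\hat x(\cdot))=0$ for all $i$, such that for a.e. $t$ the point $\hat x(t)$ maximizes*

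$$F(t,\cdot)=f(t,\cdot)+\sum_{i=1}^m\hat u_ih_i(t,\cdot)$$

*over $G(t)$.*

*Proof.* The set $X$ is closed under splicing along measurable sets. By Lyapunov's theorem, its image under $(J,H_1,\dots,H_m)$ is convex. This image misses the open convex set $\{(a,b):a>J(\hat x),\ b>0\}$. Separation gives a nonzero $(\lambda,\hat u)\ge0$ with

$$\lambda J(x)+\sum_i\hat u_iH_i(x)\le\lambda J(\hat x),\qquad x\in X.$$

By (H), $\lambda>0$, and we take $\lambda=1$. Setting $x=\hat x$ gives complementary slackness, so $\hat x$ maximizes $\int_0^TF(t,x(t))\,dt$ over $X$.

For each integer $R\ge\|\hat x\|_\infty$, a measurable maximizer of $F(t,\cdot)$ over $G(t)\cap\{\|x\|\le R\}$ belongs to $X$. Hence $\hat x(t)$ attains that maximum a.e. Now let $R\to\infty$. □

The second lemma applies the argument of [6] to slightly relaxed constraints. The relaxation yields property (a), on which our estimates depend.

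**Lemma 4.** *Let $\varphi_1,\dots,\varphi_k:\mathbb R^n\to\mathbb R$ be convex, and let $y$ maximize $\langle p,\cdot\rangle$ subject to $\varphi_j\ge0$ for all $j$. Then there are a possibly empty set $B\subset\{j:\varphi_j(y)=0\}$ and numbers $v_j\ge0$, $j\in B$, such that*

*(a) some $x_0$ satisfies $\varphi_j(x_0)<0$ for all $j\in B$;*

*(b) $-\sum_{j\in B}v_j\varphi_j(x)\le\langle p,x-y\rangle$ for all $x\in\mathbb R^n$.*

*Proof.* For $\varepsilon>0$, let $y_\varepsilon$ maximize $\langle p,x\rangle-\|x-y\|^2$ subject to $\varphi_j(x)\ge-\varepsilon$ for all $j$. Comparison with $y$ gives

$$\|y_\varepsilon-y\|^2\le\langle p,y_\varepsilon-y\rangle.$$

Thus $y_\varepsilon$ is bounded. Every cluster point as $\varepsilon\to0$ satisfies the original constraints, so by this inequality it equals $y$.

Pass to a sequence $\varepsilon\to0$ along which $B=\{j:\varphi_j(y_\varepsilon)=-\varepsilon\}$ is constant. Then $\varphi_j(y)=0$ for $j\in B$, and (a) holds with $x_0$ any fixed term of the sequence $y_\varepsilon$.

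Choose $a_j\in\partial\varphi_j(y_\varepsilon)$ and put $p_\varepsilon=p-2(y_\varepsilon-y)$. If $\langle a_j,d\rangle\ge0$ for all $j\in B$, then $y_\varepsilon+\tau d$ satisfies the relaxed constraints for small $\tau>0$. Hence $\langle p_\varepsilon,d\rangle\le0$. By Farkas' lemma, $-p_\varepsilon=\sum_{j\in B}v_j^\varepsilon a_j$ with $v^\varepsilon\ge0$. The subgradient inequality now gives

$$-\sum_{j\in B}v_j^\varepsilon\,(\varphi_j(x)+\varepsilon)\le\langle p_\varepsilon,x-y_\varepsilon\rangle,\qquad x\in\mathbb R^n.$$

Taking $x=x_0$ shows that $v^\varepsilon$ stays bounded as $\varepsilon\to0$. Any cluster point satisfies (b). □

## 3. NECESSARY OPTIMALITY CONDITIONS

A point at which the constraints are negative bounds the multipliers in the usual way. Joint convexity lets us transport such a point from one instant to the others.

**Lemma 5.** *Assume (G). Let $B\subset\{1,\dots,k\}$ be nonempty, let $R>0$, and put*

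$$D(t)=\{x:\|x\|\le R,\ g_j(t,x)\le0,\ j\in B\}.$$

*Let $0\le\alpha<t_0\le T$. Suppose that $D(t)\ne\emptyset$ on $(\alpha,t_0]$, and that some $x_0\in D(t_0)$ satisfies $g_j(t_0,x_0)\le-\mu<0$ for all $j\in B$. Let $\Phi$ be a convex integrand. Consider all $t\in(\alpha,t_0]$ and $v\ge0$ for which some $y\in D(t)$ satisfies*

$$-\sum_{j\in B}v_jg_j(t,x)\le\Phi(t,x)-\Phi(t,y),\qquad x\in D(t).\tag{1}$$

*Then $\sum_{j\in B}v_j\le C/(t-\alpha)$, with $C$ independent of $t$ and $v$. If $\Phi$ satisfies (D), then also $\sum_{j\in B}v_j\le\rho(t)$ for a fixed integrable function $\rho$ on $(\alpha,t_0]$.*

*Proof.* Let $M$ bound $|\Phi|$ for $\|x\|\le R$. The function $\psi(t)=\min_{x\in D(t)}\Phi(t,x)$ is measurable, and $|\psi|\le M$. For $t\in(\alpha,t_0]$ put

$$s=\frac{\alpha+t}{2},\qquad\theta=\frac{t-s}{t_0-s}.$$

Then $t=(1-\theta)s+\theta t_0$ and

$$\frac{t-\alpha}{2T}\le\theta\le\frac{t-\alpha}{t_0-\alpha}\le1.\tag{2}$$

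Let $z\in D(s)$ attain $\psi(s)$, and set $x_t=(1-\theta)z+\theta x_0$. By (G), $g_j(t,x_t)\le-\theta\mu$ for $j\in B$. In particular $x_t\in D(t)$, so

$$e(t):=\Phi(t,x_t)-\psi(t)\ge0.$$

Insert $x_t$ into (1). Since $\Phi(t,y)\ge\psi(t)$, we obtain

$$\sum_{j\in B}v_j\le\frac{e(t)}{\theta\mu}\le\frac{2T}{\mu}\,\frac{e(t)}{t-\alpha}.\tag{3}$$

As $e(t)\le2M$, the first assertion follows.

Now assume (D) and put $\chi=\psi-V$. Convexity gives $\Phi(t,x_t)\le\Phi(t,z)+2M\theta$. Therefore

$$0\le e(t)\le E(t):=\chi(s)-\chi(t)+\omega(t-s)+2M\theta.$$

It remains to show that $E(t)/(t-\alpha)$ is integrable. The last two terms of $E$ give finite integrals, by the Dini condition and (2). For the first two, write $a=t_0-\alpha$. For $0<\varepsilon<a$,

$$\int_\varepsilon^a\frac{\chi(\alpha+r/2)-\chi(\alpha+r)}{r}\,dr
=\int_{\varepsilon/2}^{\varepsilon}\frac{\chi(\alpha+r)}{r}\,dr-\int_{a/2}^{a}\frac{\chi(\alpha+r)}{r}\,dr .$$

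The right side is at most $2\log2\,\sup|\chi|$. Since $E\ge0$, monotone convergence gives the required integrability. By (3), we may take $\rho(t)=2TE(t)/(\mu(t-\alpha))$. □

**Theorem 6.** *Assume (G) and (H), and let $\hat x(\cdot)$ be a global maximizer of (P). Then there are multipliers $(\hat u,\hat v)$ for $\hat x(\cdot)$, a constant $C$, and a nonempty set $\Sigma\subset[0,T]$ of at most $2^{k+1}$ points such that*

$$\|\hat v(t)\|\le\frac{C}{\operatorname{dist}(t,\Sigma)}\qquad\text{a.e. in }[0,T].\tag{4}$$

*Moreover, $\hat v\in L_1([0,T],\mathbb R^k)$ in each of the following cases:*

*(i) $f,h_1,\dots,h_m$ satisfy (D);*

*(ii) $n=1$.*

*Proof.* Take $\hat u$ and $F$ from Lemma 3. Discard the null set on which its conclusion fails or $\|\hat x(t)\|>\|\hat x\|_\infty$. For each remaining $t$, choose $p(t)\in\partial_xF(t,\hat x(t))$. Then $\hat x(t)$ maximizes $\langle p(t),\cdot\rangle$ over $G(t)$. Lemma 4 gives a set $B(t)$ of active indices and a vector $v(t)\ge0$, vanishing outside $B(t)$, such that

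$$-\sum_jv_j(t)g_j(t,x)\le\langle p(t),x-\hat x(t)\rangle\le F(t,x)-F(t,\hat x(t)),\qquad x\in\mathbb R^n.\tag{5}$$

These choices need not be measurable.

By (5), the set of vectors $v$ satisfying conditions 1–3 of Definition 1 at time $t$ contains $v(t)$. This set is closed and convex. It is defined by countably many Carathéodory inequalities, since condition 3 need only be tested at rational points. Its element $\hat v(t)$ of least norm is therefore measurable. Thus $(\hat u,\hat v)$ are multipliers, and

$$\|\hat v(t)\|\le\sum_jv_j(t).$$

If $B(t)=\emptyset$, then $\hat v(t)=0$. For nonempty $B$, let $S_B=\{t:B(t)=B\}$. Suppose $S_B\neq\emptyset$, and put $\alpha_B=\inf S_B$ and $\beta_B=\sup S_B$. Fix $t_0\in S_B$. By Lemma 4(a), some $x_0$ satisfies $g_j(t_0,x_0)<0$ for all $j\in B$. Take $R\ge\max\{\|x_0\|,\|\hat x\|_\infty+1\}$ and define $D(t)$ as in Lemma 5.

We have $\hat x(t)\in D(t)$ for $t\in S_B$. By (G), the set of $t$ with $D(t)\ne\emptyset$ is an interval, so it contains $(\alpha_B,\beta_B)$. By (5), inequality (1) holds on $S_B$ with $\Phi=F$, $v=v(t)$ and $y=\hat x(t)$.

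Apply Lemma 5 on $(\alpha_B,t_0]$ and, after reversing time, on $[t_0,\beta_B)$, omitting an interval if it is empty. This proves (4), with $\Sigma$ consisting of $0$ and all the points $\alpha_B,\beta_B$. In case (i), $F$ satisfies (D), so $\|\hat v\|$ is bounded a.e. by a finite sum of integrable functions.

In case (ii), we have $|p(t)|\le L$ for some constant $L$, because $F$ is bounded for $|x|\le R$. Let $t\in S_B$. If $p(t)=0$, then (5) and Lemma 4(a) give $v(t)=0$. If $p(t)>0$, then for $x\in D(t)$ the left side of (5) is nonnegative. Hence $x\ge\hat x(t)$, and (1) holds with $\Phi(t,x)=Lx$. If $p(t)<0$, it holds in the same way with $\Phi(t,x)=-Lx$. Both integrands satisfy (D), and Lemma 5 again gives an integrable bound. □

**Example 7.** Let $w$ be positive, continuous and nonincreasing on $(0,\infty)$, with $W(t)=\int_0^tw(s)\,ds$ finite and unbounded. The function $\varphi(x)=W^{-1}(|x|)$ is convex. Consider the problem

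$$\text{maximize }-\int_0^1x(t)\,dt\quad\text{subject to}\quad x(t)\ge0,\quad\varphi(x(t))-t\ge0\quad\text{a.e. in }[0,1].$$

It satisfies (G), (H), (i) and (ii). Its maximizer is $\hat x(t)=W(t)>0$. Definition 1 forces $\hat v_1=0$ and $\hat v_2(t)\varphi'(W(t))=1$, that is, $\hat v_2=w$. Taking $w(t)=1/(t\log^2t)$ near $0$ shows that $L_1$ cannot be replaced in Theorem 6 by any $L_p$ with $p>1$.

For $w(t)=1/(2\sqrt t)$ we have $\varphi(x)=x^2$, and the hypotheses of [1, Theorem 6] hold. Indeed, $x\equiv2$ is a Slater point. The functions of the linearized system (S) in [1] are

$$\phi_0=x-\tfrac23,\qquad\phi_1=-x,\qquad\phi_2=-2\sqrt t\,x+2t.$$

For $x\ge4$, only $\phi_0$ is maximal, and its slope is $1$. For $x\le-4$, only $\phi_1$ and $\phi_2$ can be maximal, and $\phi_2\ge\phi_1$ implies $2\sqrt t\ge1/2$. So [1, Definition 5] holds with $\bar x=0$, $R=4$ and $\alpha=1/2$. Adding the integral constraint $h_1\equiv1$ changes nothing. The boundedness assertion of [1, Theorem 6] therefore does not hold as stated.

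**Remark 8.** Neither hypothesis of Theorem 6 can be dropped. For (G), see the constraint $x^2\ge t^2$ in the Introduction. For (H), maximize $\int_0^1x(t)\,dt$ subject to $-\int_0^1tx(t)\,dt\ge0$ and $x(t)\ge0$. The only feasible point is $\hat x=0$, and multipliers would satisfy $1-\hat ut+\hat v(t)=0$. This is impossible near $t=0$.

## 4. SHARPNESS OF THE DINI CONDITION

In this section points of $\mathbb R^2$ are written $(x,z)$. During a sequence of time intervals accumulating at $0$, the maximizer will be the corner where a rising line meets a horizontal roof. On each interval the integral of one multiplier will be at least half the distance through which that line moves. We first show that lines confined to the unit square allow an arbitrarily large total displacement.

**Definition 9.** *A ramp is a triple $(\gamma,\eta,r)$ with $\gamma\ge0$, $\eta>0$ and $0<r\le1/2$. Its line is $\ell(x)=\gamma+\eta x/r$, and its top is $c=\gamma+\eta=\ell(r)$. A sequence of ramps is admissible if $\ell_i(1)\le1$ for all $i$ and, whenever $l<i$,*

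$$c_l\le c_i,\qquad\ell_l(x)\le\gamma_i+\frac{\eta_i}{2r_i}\,x\quad\text{for }0\le x\le2r_i.\tag{6}$$

*Its weight is $\sum_i\eta_i$.*

The lines of an admissible sequence have slopes at most $1$ and map $[0,1]$ into $[0,1]$. For $0<a\le1$, $\beta>0$ and $z_0\ge0$, the map $(x,z)\mapsto(ax,z_0+\beta z)$ sends a ramp to the ramp $(z_0+\beta\gamma,\beta\eta,ar)$ and preserves (6).

**Lemma 10.** *There are finite admissible sequences of arbitrarily large weight.*

*Proof.* Suppose that the supremum $\Gamma$ of the weights is finite. Fix an integer $K\ge2$ and put $\delta=2^{-K}$. The ramps

$$(0,\delta,2^{-1}),\ (0,\delta,2^{-2}),\ \dots,\ (0,\delta,2^{-K})\tag{7}$$

have equal tops, and their slopes double successively up to $1$. They form an admissible sequence of weight $K\delta$.

Let $\mathcal A$ be any finite admissible sequence, of weight $w$. Choose an integer $Q$ so large that $\beta=(1-2\delta)/Q\le\delta^2$. Append to (7), in order, the images of $\mathcal A$ under the maps

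$$(x,z)\mapsto\big(\delta x,\ \delta+(\nu-1)\beta+\beta z\big),\qquad\nu=1,\dots,Q.$$

We check that the result is admissible. Every appended line has intercept at most $1-\delta$ and slope at most $\beta/\delta\le\delta$. Its value at $1$ is thus at most $1$.

Condition (6) holds within (7) and within each copy. A ramp of copy $\nu$ has $2r\le\delta$ and $\gamma\ge\delta+(\nu-1)\beta$. For the ramps in (7) and in earlier copies, the tops and the values of the lines on $[0,\delta]$ are at most $\delta+(\nu-1)\beta$. So (6) holds for the remaining pairs too.

The new weight is $K\delta+(1-2\delta)w$. Hence $\Gamma\ge K\delta+(1-2\delta)\Gamma$, that is, $\Gamma\ge K/2$. Since $K$ is arbitrary, this is a contradiction. □

**Theorem 11.** *Let $\omega$ be a modulus that is not a Dini modulus. There are convex Lipschitz functions $\varphi_1,\varphi_2$ and a function $q$ on $[0,1]$ with $|q(t)-q(s)|\le3\omega(|t-s|)$ such that the problem*

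$$\begin{aligned}
&\text{maximize}\quad\int_0^1\big(z(t)-q(t)x(t)\big)\,dt\\
&\text{subject to}\quad\varphi_1(x(t),z(t))\ge t,\quad\varphi_2(z(t))\ge t,\quad0\le x(t)\le1\quad\text{a.e.}
\end{aligned}\tag{8}$$

*has a global maximizer in $L_\infty([0,1],\mathbb R^2)$, and all multipliers of all its global maximizers satisfy $\int_0^1\hat v_1(t)\,dt=\infty$.*

*Proof.* **Step 1: ramps and times.** The function $\omega(t)/t$ is continuous and nonincreasing, and it tends to $\infty$ as $t\to0$. Given $\Lambda>1$, for all large $\nu$ we can therefore choose $\theta_\nu$ with $\omega(\theta_\nu)/\theta_\nu=\Lambda^\nu$. These points decrease to $0$, and

$$\int_{\theta_{\nu+1}}^{\theta_\nu}\frac{\omega(t)}t\,dt\le\Lambda^{\nu+1}\theta_\nu=\Lambda\,\omega(\theta_\nu).$$

Thus the series $\sum_\nu\omega(\theta_\nu)$ diverges, while its terms tend to $0$.

For $e=1,2,\dots$, Lemma 10 gives a finite admissible sequence $\mathcal A_e$ of weight at least $2^{e+1}$. Let $N_e$ be its length and $\eta_e^*$ its smallest value of $\eta$. Put

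$$\lambda_e=160/\eta_e^*,\qquad\Lambda_e=\lambda_e^{N_e}.$$

Using $\Lambda=\Lambda_e$, select a finite run of consecutive points $\theta_\nu$ for which the sum of $\omega(\theta_\nu)$ lies in $[2^{-e-1},2^{-e}]$. Such a run can start arbitrarily late.

List the runs successively as $t_1,t_2,\dots$. Let $e(b)$ be the number of the run containing $t_b$, and put $\beta_b=\omega(t_b)$. By starting each run late enough, we ensure that $3\Lambda_1t_1\le1$ and

$$\frac{\beta_{b+1}}{t_{b+1}}\ge\Lambda_{e(b+1)}\,\frac{\beta_b}{t_b}\qquad\text{for all }b.\tag{9}$$

Then $t_b$ decreases, $\beta_b$ is nonincreasing, and $\sum_b\beta_b\le1$.

Let *block* $b$ be the image of $\mathcal A_{e(b)}$ under

$$(x,z)\mapsto(x,\ \beta_1+\dots+\beta_{b-1}+\beta_bz).$$

Concatenate the blocks into one sequence $(\gamma_i,\eta_i,r_i)_{i\ge1}$, and let $b(i)$ be the block containing $i$. On $[0,1]$, the lines of each block do not exceed the intercepts of later blocks, so the sequence is admissible. Each run contributes at least $1$ to its weight. Hence

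$$\sum_i\eta_i=\infty,\qquad\eta_i\le\frac{\eta_i}{r_i}\le\beta_{b(i)}.\tag{10}$$

If $i$ is the $l$-th member of block $b$, and $e=e(b)$, define

$$\tau_i=t_b\,\lambda_e^{N_e-l},\qquad\sigma_i=\frac{\eta_i}{20\tau_i}.$$

We claim that

$$\sigma_{i+1}\tau_i\ge8\beta_{b(i)}.\tag{11}$$

Within a block, the left side equals $\eta_{i+1}\lambda_e/20\ge\beta_b\eta_e^*\lambda_e/20=8\beta_b$. If $i$ ends block $b$, then $\tau_i=t_b$ and $\sigma_{i+1}\ge8\beta_{b+1}/(t_{b+1}\Lambda_{e(b+1)})$, so (11) follows from (9).

By (10) and (11),

$$\sigma_{i+1}\ge160\,\sigma_i,\qquad\tau_{i+1}\le\tau_i/160.$$

For $l>i$ we therefore have $\sigma_l\ge2^{l-i+2}\beta_{b(i)}/\tau_i$. We also have $\ell_l(1)-\gamma_i\le(l-i+1)\beta_{b(i)}$, since the heights $\beta_b$ are nonincreasing. Consequently

$$\frac{\ell_l(1)-\gamma_i}{\sigma_l}\le\frac{\tau_i}{4},\qquad l>i.\tag{12}$$

**Step 2: the data.** Define

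$$\varphi_1(x,z)=\sup_{l\ge1}\frac{\ell_l(x)-z}{\sigma_l},\qquad\varphi_2(z)=\sup_{l\ge1}\frac{c_l-z}{\sigma_l}.$$

These are suprema of affine functions with bounded coefficients, so they are convex and Lipschitz.

Let $\kappa$ be the continuous function that vanishes outside $(1/2,3)$, equals $1$ on $[1,2]$, and is affine on the two remaining intervals. Put

$$q(t)=\sum_i\frac{\eta_i}{2r_i}\,\kappa(t/\tau_i).$$

The summands have disjoint supports in $(0,1]$, and $\eta_i/r_i\le\omega(\tau_i)$ by (10). Concavity of $\omega$ gives

$$0\le q(t)\le\omega(t),\qquad|q'(t)|\le3\,\omega(t)/t\quad\text{a.e.}$$

Let $s<t$ and $d=t-s$. If $d\ge s$, then $|q(t)-q(s)|\le\omega(2d)\le2\omega(d)$. If $d<s$, then $|q(t)-q(s)|\le3d\,\omega(s)/s\le3\omega(d)$. So $q$ has the stated modulus.

Write $f(t,x,z)=z-q(t)x$. For $t\in(0,1]$, the set $G(t)$ lies in $[0,1]\times(-\infty,1]$ and contains $(0,-\sigma_1)$. Thus $f(t,\cdot)$ attains its maximum over $G(t)$, and does so in $[0,1]\times[-\sigma_1,1]$. A measurable selection of these maximizers is a global maximizer of (8). It follows that every global maximizer maximizes $f(t,\cdot)$ over $G(t)$ for a.e. $t$.

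**Step 3: the maximizer on $[\tau_i,2\tau_i]$.** Fix $i$ and $t\in[\tau_i,2\tau_i]$. Drop the index $i$ from $\gamma,\eta,r,c,\sigma$, and note that $q(t)=\eta/(2r)$ and $\sigma t\le\eta/10$. Set

$$\zeta=\max_{l\le i}(c_l-\sigma_lt),\qquad\xi=\frac r\eta\,(\zeta-\gamma+\sigma t).$$

By (6), $c-\sigma t\le\zeta\le c$. Hence $\zeta\ge\gamma+0.9\eta$ and $r\le\xi\le1.1r$. The $i$-th term of $\varphi_1(\xi,\zeta)$ equals $t$, and $\varphi_2(\zeta)\ge t$, so $(\xi,\zeta)\in G(t)$. Its objective value is

$$f^*=\zeta-\frac{\eta\xi}{2r}=\gamma-\sigma t+\frac{\eta\xi}{2r}\ge\gamma+0.4\eta.$$

We show that $(\xi,\zeta)$ is the only maximizer. Let $(x,z)\in G(t)$ satisfy $f(t,x,z)\ge f^*$. Then

$$z>\gamma+\frac{\eta x}{2r}\ge\gamma.\tag{13}$$

By (12), the terms with $l>i$ in $\varphi_1(x,z)$ and $\varphi_2(z)$ are at most $\tau_i/4<t$. So $\varphi_2(z)\ge t$ implies $z\le\zeta$. Together with $f(t,x,z)\ge f^*$, this gives $x\le\xi\le2r$.

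By (6) and (13), the terms of $\varphi_1(x,z)$ with $l<i$ are negative. The $i$-th term must therefore be at least $t$, which means $z\le\gamma+\eta x/r-\sigma t$. Thus

$$f(t,x,z)\le\gamma-\sigma t+\frac{\eta x}{2r}\le f^*.$$

Equality forces $(x,z)=(\xi,\zeta)$.

**Step 4: the multiplier.** Let $\hat v$ be a multiplier of any global maximizer. For a.e. $t\in[\tau_i,2\tau_i]$, the Lagrangian is minimized at $(\xi,\zeta)$. Since $0<\xi<1$, the multipliers of the two bounds on $x$ vanish.

For small $d>0$, the point $(\xi+d,\zeta)$ still satisfies (13), and $\xi+d\le2r$. As in Step 3, only the $i$-th term of $\varphi_1$ matters there, so

$$\varphi_1(\xi+d,\zeta)=t+\frac{\eta d}{r\sigma},\qquad\varphi_1(\xi,\zeta)=t.$$

The function $\varphi_2$ does not depend on $x$. Comparing the Lagrangian at these two points gives

$$-\frac{\eta d}{2r}+\hat v_1(t)\,\frac{\eta d}{r\sigma}\ge0.$$

Hence $\hat v_1(t)\ge\sigma_i/2$ a.e. in $[\tau_i,2\tau_i]$. These intervals are disjoint, so by (10),

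$$\int_0^1\hat v_1(t)\,dt\ge\sum_i\frac{\sigma_i\tau_i}{2}=\frac1{40}\sum_i\eta_i=\infty.\qquad\square$$

Problem (8) has $n=2$, $k=4$ and $m=0$, and it satisfies (G) and (H). Theorems 6 and 11 together give the following characterization.

**Corollary 12.** *For a modulus $\omega$, the following statements are equivalent.*

1. *$\int_0^1\omega(t)\,dt/t<\infty$.*
2. *In every problem (P) that satisfies (G) and (H) and has $\omega$-continuous integrands $f,h_1,\dots,h_m$, every global maximizer has multipliers with $\hat v\in L_1([0,T],\mathbb R^k)$.*

## 5. CONCLUSION

For problem (P) with strictly feasible integral constraints, joint convexity of the phase constraints confines the singularities of suitably chosen multipliers to finitely many instants. These multipliers are always integrable for a scalar state. In general, the concave moduli of time continuity that guarantee integrability are exactly the Dini moduli, and the threshold already appears in the plane. The functions $\varphi_1,\varphi_2$ in Theorem 11 are nonsmooth, and we have not determined whether they can be made infinitely differentiable for every non-Dini modulus.
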